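# A universal efficiency loss for the Lasso weighted by the sample autocovariance matrix, under Gaussian designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bunea and Gupta proposed an iterated Lasso for correlated errors, weighted by the inverse of the full $n\times n$ sample autocovariance matrix of the residuals. They argued that it does as well as the Lasso with known covariance. We find its exact first order behaviour. The errors are a linear process with summable coefficients, a positive spectral density and innovations having all moments. The regressors are stationary Gaussian with summable autocovariances, and independent of the errors.

For a fixed number $M$ of variables and a $\sqrt n$-consistent start, the iterated estimator has the Knight–Fu limit, with a rescaled penalty and the noise variance multiplied by a constant $\rho\in(9/8,\infty)$. The constant is the same for all such errors and designs. Without a penalty, each iteration removes only a universal fraction of the initial error, and the usual 95% intervals for the iterated estimator have limiting coverage below 89%.

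When $M\to\infty$ and $k^*\le M/2$ variables are active, with $k^*\log M\le n^{1/10}$, the procedure started from the ordinary Lasso is sign consistent at the usual rate under an irrepresentable condition. If the information matrix is a multiple of the identity, the sharp signal threshold for solutions near the truth is $\sqrt\rho$ times the threshold for known covariance.

## 1 Introduction

We observe
$$Y_t=X_t'\beta^*+\varepsilon_t,\qquad t=0,\dots,n-1,\tag{1}$$
or $Y=X\beta^*+\varepsilon$, where $\beta^*\in\mathbb R^M$ and the errors are stationary with covariance matrix $\Sigma_n$. If $\Sigma_n$ is known, one can estimate $\beta^*$ by minimizing
$$\frac1n(Y-X\beta)'\Sigma_n^{-1}(Y-X\beta)+2\lambda_n|\beta|_1.\tag{2}$$

For $u\in\mathbb R^n$ with mean $\bar u$, the sample autocovariance matrix is
$$\hat\Sigma(u)=\big(\hat\gamma_u(s-t)\big)_{0\le s,t<n},\qquad \hat\gamma_u(h)=\frac1n\sum_{t=0}^{n-1-|h|}(u_t-\bar u)(u_{t+|h|}-\bar u).$$
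It is positive definite unless $u$ is constant. Put $W(u)=\hat\Sigma(u)^{-1}$, with $W(u)=I$ for constant $u$. For unknown $\Sigma_n$, Bunea and Gupta, see [7, Section 2.3.2], suggested alternating between this matrix and (2):
$$\hat\beta^{(m+1)}\in\arg\min_\beta\Big\{\frac1n(Y-X\beta)'\,W(Y-X\hat\beta^{(m)})\,(Y-X\beta)+2\lambda_n|\beta|_1\Big\}.\tag{3}$$
The procedure needs no model for the errors and no bandwidth. For $\lambda_n=0$ it is iterated feasible generalized least squares (GLS). The question behind [7] is whether anything is lost by estimating $\Sigma_n$, and its answer, based on componentwise consistency of the weights, is that nothing is.

That answer is correct for suitably smoothed or parametric weights. Hannan (1963), see [13], Amemiya (1973), see [2], and Robinson (1991), see [18], proved efficiency of feasible GLS in such settings. Penalized versions with autoregressive errors were studied by Wang, Li and Tsai, see [21], by Chronopoulos, Chrysikou and Kapetanios, see [10], and by Nobari and Gibberd, see [16]. These results rest on a consistent estimate of the error spectrum.

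Procedure (3) has no such estimate, since it fits $n$ autocovariances to $n$ observations. Wu and Pourahmadi (2009), see [22], showed that $\hat\Sigma$ is inconsistent in operator norm, and Xiao and Wu (2012), see [23], that its norm has order $\log n$. Basak, Bose and Sen (2014), see [3], proved that its limiting spectral distribution differs from that of $\Sigma_n$. For closely related matrices, Onatski and Kargin, see [17], showed that the smallest eigenvalue tends to zero. Moreover, the weights in (3) are computed from the very errors to which they are applied. To our knowledge no valid limit theory has been given for (3), even for one regressor and no penalty.

There are two earlier analogues. Kiefer and Vogelsang (2002), see [14], use all sample autocovariances in a standard error, which requires no inversion of a large matrix. Fuller and Rao (1978), see [12], and Chen and Shao (1993), see [9], treat independent heteroscedastic data with weights estimated from small groups. They find a first order loss and a lasting effect of the initial estimator. Their weight matrix is diagonal, so its inverse is explicit.

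In Section 2 we find the limit law of (3) for fixed $M$, linear process errors and Gaussian regressors. The conclusion of [7] fails for this procedure, but only by a constant factor $\rho>9/8$ in the variance. The factor does not depend on the error spectrum, the innovation law or the design. We also obtain the asymptotic variance after each finite number of unpenalized iterations. In Section 3 we allow $M>n$ and show that the same constant governs variable selection.

The main difficulty is to show that $\varepsilon$ puts little weight on the nearly singular directions of its own matrix $\hat\Sigma(\varepsilon)$. Eigenvalue bounds alone do not give this. We prove it in Appendix A by resampling the errors near one frequency at a time. Appendix B identifies the limits and removes the Gaussian assumption on the errors.

### 1.1 The universal constants

Let $U_0,U_1,\dots$ be independent and uniform on $[0,1]$. For a permutation $\sigma$ of $\{0,\dots,k\}$ put
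$$\operatorname{vol}(\sigma)=\mathbb P\Big(U_0+\sum_{l=1}^i(U_l-U_{\sigma(l)})\in[0,1]\ \text{ for }i=1,\dots,k\Big),$$
$$\nu_k=\sum_\sigma\operatorname{vol}(\sigma),\qquad \mu_k=\sum_{\sigma(0)=0}\operatorname{vol}(\sigma).$$
Appendix B shows that these are the moments of unique probability measures $\nu$ and $\mu$ on $(0,\infty)$, that
$$\kappa=\int x^{-1}d\mu,\qquad a=\int x^{-1}d\nu,\qquad b=\int x^{-2}d\nu$$
are finite, and that $a\le1$. Define
$$\rho=b/a^2,\qquad q=1-a/\kappa .$$

**Proposition 1.1:** We have $\rho>9/8$, $\kappa\ge15/11$ and $4/15\le q<1$.

**Proof:** For $k\le3$, each sum in the definition of $\operatorname{vol}(\sigma)$ reduces to a single uniform variable or to the form $U+U'-U''$. The latter lies in $[0,1]$ with probability $2/3$. At most two distinct sums of this form occur. When two do, they share two terms, and both lie in $[0,1]$ with probability $\int_{-1}^1(1-|x|)^3dx=1/2$. The numbers of permutations with volumes $1$, $2/3$, $1/2$ are as follows.

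| $k$ | all $\sigma$ | $\nu_k$ | $\sigma(0)=0$ | $\mu_k$ |
|---|---|---|---|---|
| 1 | 2, 0, 0 | 2 | 1, 0, 0 | 1 |
| 2 | 4, 2, 0 | 16/3 | 1, 1, 0 | 5/3 |
| 3 | 8, 10, 6 | 53/3 | 1, 3, 2 | 4 |

Integrate the inequality $1/x\ge2g(x)-xg(x)^2$. With $g=(21-6x)/11$ and $\mu$ we get $\kappa\ge15/11$. With $g=(63-12x)/62$ and $\nu$ we get $a\ge39/62$.

Under $\nu$, the variables $x$ and $1/x$ have variances $4/3$ and $b-a^2$, and covariance $1-2a$. By the Cauchy–Schwarz inequality,
$$\rho\ge1+\tfrac34(2-1/a)^2\ge1+\tfrac34(16/39)^2>9/8.$$
The bounds on $q$ follow from $0<a\le1$ and $15/11\le\kappa<\infty$. ■

### 1.2 Notation

We write $|\cdot|$ for the Euclidean norm. For matrices, $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_\infty$ and $|\cdot|_{\max}$ are the operator norm, the Frobenius norm, the largest absolute row sum and the largest absolute entry. Constants $K$ and $c>0$ do not depend on $n$, which is always taken large. We write $\xi_n\prec x_n$ if $\mathbb P(|\xi_n|>n^cx_n)\to0$ for every $c>0$.

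An unmarked integral is over $\theta\in[-\pi,\pi]$ with respect to $d\theta/2\pi$. Let $T(g)$ be the $n\times n$ matrix with entries $T(g)_{st}=\int g\,e^{i(t-s)\theta}$, and let $S_h=T(e^{ih\theta})$. For a vector $u$ put
$$P_u(\theta)=n^{-1/2}\sum_tu_te^{it\theta},\qquad \|u\|_*=\sup_\theta|P_u(\theta)|,\qquad Ju=u-\bar u\mathbf 1 .$$
Then $\hat\Sigma(u)=T(|P_{Ju}|^2)$, $\|Ju\|_*\le2\|u\|_*$ and $|u|\le\sqrt n\|u\|_*$.

For $\tau\ge0$ let $R_\tau(u)=(\hat\Sigma(u)+\tau I)^{-1}$ and $\psi_\tau(u)=R_\tau(u)u$, and write $\psi=\psi_0$. The map $\hat\Sigma$ is quadratic and $\|T(g)\|\le\sup|g|$. Differentiating the inverse therefore gives, with $\Lambda=(1+\|R_\tau(u)\|)(1+\|u\|_*)$,
$$\|\nabla^kR_\tau(u)[y_1,\dots,y_k]\|+n^{-1/2}|\nabla^k\psi_\tau(u)[y_1,\dots,y_k]|\le K_k\Lambda^{k+1}\prod_i\|y_i\|_* .\tag{4}$$
A coordinate vector has $\|\cdot\|_*=n^{-1/2}$. So each column of the Jacobian $\nabla\psi_\tau(u)$ has norm at most $K\Lambda^2$, and
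$$\|\nabla\psi_\tau(u)\|_F\le K\sqrt n\,\Lambda^2.\tag{5}$$

## 2 Results concerning the limit law of the feasible estimate

The following assumptions are in force throughout.

**Assumption 2.1** The errors are $\varepsilon_t=\sum_{j\in\mathbb Z}\alpha_j\eta_{t-j}$ with $\sum|\alpha_j|<\infty$. The $\eta_t$ are i.i.d. with mean 0, variance 1 and all moments finite. The spectral density $f(\theta)=|\sum\alpha_je^{ij\theta}|^2$ has no zero. The process does not depend on $n$.

**Assumption 2.2** The process $(X_t)$ is centred, stationary, Gaussian and independent of the errors. The matrices $\Gamma(h)=\mathbb EX_tX_{t+h}'$ satisfy $\Gamma(0)\succeq cI$ and $\|\Gamma(h)\|_\infty\le r_{|h|}$ for $h\in\mathbb Z$, where $(r_h)$ is a fixed summable sequence.

Assumption 2.1 covers stationary invertible ARMA processes with such innovations, including discrete ones. Since $\Gamma(-h)=\Gamma(h)'$, we also have $\|\Gamma(h)\|\le r_{|h|}$. Put
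$$\gamma(h)=\int e^{ih\theta}f,\qquad\gamma_-(h)=\int e^{ih\theta}/f,\qquad C=\sum_h\gamma_-(h)\Gamma(h).$$
The information matrix $C$ is bounded, and $C\succeq\Gamma(0)/\max f$. For fixed $M$ it is the limit of $X'\Sigma_n^{-1}X/n$, so GLS with known covariance has asymptotic variance $C^{-1}$. We write $|x|_C^2=x'Cx$.

### 2.1 Study of the iterates for fixed $M$

In this subsection $M$, $\beta^*$ and the law of $(X_t)$ are fixed.

**Theorem 2.1:** Let Assumptions 2.1 and 2.2 hold. Suppose that $\sqrt n\lambda_n\to\lambda_0\in[0,\infty)$, $\hat\beta^{(0)}-\beta^*=O_P(n^{-1/2})$ and $m_n\to\infty$. Then
$$\sqrt n(\hat\beta^{(m_n)}-\beta^*)\xrightarrow{d}\arg\min V,$$
where, with $S\sim N(0,C)$,
$$V(u)=u'Cu-2\sqrt\rho\,u'S+\frac{2\lambda_0}{a}\sum_j\big[u_j\operatorname{sgn}(\beta_j^*)1_{\beta_j^*\ne0}+|u_j|1_{\beta_j^*=0}\big].$$
If $\lambda_0=0$, the limit is $N(0,\rho C^{-1})$, and with $\hat W=W(Y-X\hat\beta^{(m_n)})$,
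$$(X'\hat WX)^{1/2}(\hat\beta^{(m_n)}-\beta^*)\xrightarrow{d}N(0,\kappa\rho I).\tag{6}$$

**Note:** By Proposition 1.1, $\kappa\rho>135/88$. A nominal 95% interval based on the GLS variance formula $(X'\hat WX)^{-1}$ therefore has limiting coverage below 89%.

**Theorem 2.2:** Let Assumptions 2.1 and 2.2 hold and let $\lambda_n=0$. Let $\hat\beta^{(0)}$ be the ordinary least squares estimate, with asymptotic variance $V_0$. For each fixed $m$, $\sqrt n(\hat\beta^{(m)}-\beta^*)\xrightarrow{d}N(0,V_m)$, where
$$V_m=C^{-1}+q^{2m}(V_0-C^{-1})+(1-q^m)^2(\rho-1)C^{-1}.\tag{7}$$

The proofs use Propositions 2.1 and 2.2 below and the following notation. Let $Z=X'\psi(\varepsilon)/n$ and
$$G_n=\tfrac1n\mathbb E[X'W(\varepsilon)X\mid\varepsilon],\qquad A_n=\tfrac1n\mathbb E[X'\nabla\psi(\varepsilon)X\mid\varepsilon],$$
$$B_n=\tfrac1n\mathbb E[X'\psi(\varepsilon)\psi(\varepsilon)'X\mid\varepsilon],\qquad D_n=\tfrac1n\mathbb E[X'\psi(\varepsilon)\varepsilon'X\mid\varepsilon].$$
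Given $\varepsilon$, the vector $Z$ is exactly $N(0,B_n/n)$. Put $\delta_m=\hat\beta^{(m)}-\beta^*$ and $\hat G_m=X'W(\varepsilon-X\delta_m)X/n$.

**Proof of Theorem 2.1:** Work on the event of Proposition 2.2. As long as $|\delta_m|_1\le n^{-1/3}$, the optimality condition for (3) reads
$$\lambda_nz_{m+1}=Z-A_n\delta_m-\hat G_m(\delta_{m+1}-\delta_m)+\mathrm{rem}_m,\qquad|\mathrm{rem}_m|_\infty\le n^{-5/9},\tag{8}$$
where $z_{m+1}$ is a subgradient of $|\cdot|_1$ at $\hat\beta^{(m+1)}$.

Let $\bar\delta$ minimize $a|\delta|_C^2-2Z'\delta+2\lambda_n|\beta^*+\delta|_1$. Then $\lambda_n\bar z=Z-aC\bar\delta$ for a subgradient $\bar z$ at $\beta^*+\bar\delta$, and $\bar\delta=O_P(n^{-1/2})$. Put $e_m=\delta_m-\bar\delta$. By (8) and Proposition 2.1,
$$\lambda_n(z_{m+1}-\bar z)=-\hat G_me_{m+1}+(\hat G_m-A_n)e_m+o_P(n^{-1/2}).$$
Here $\hat G_m=\kappa C+o_P(1)$ and $A_n=aC+o_P(1)$, and all error terms are uniform in $m$.

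The inner product of the left side with $e_{m+1}$ is nonnegative. Hence, for any fixed $q_1\in(q,1)$ and with probability tending to one,
$$|e_{m+1}|_C\le q_1|e_m|_C+o_P(n^{-1/2}).$$
By induction all iterates stay in the range of (8), and $\sqrt n\,e_{m_n}\to0$ in probability.

By Proposition 2.1, $\sqrt nZ\xrightarrow{d}\sqrt b\,S$. Multiply the criterion defining $\bar\delta$ by $n/a$, evaluate it at $\delta=u/\sqrt n$ and subtract its value at $0$. The result is convex in $u$, and its finite dimensional laws converge to those of the strictly convex function $V$. The minimizers then converge in law, as in Knight and Fu, see [15]. Finally, (6) follows from $\hat G_{m_n}\to\kappa C$. ■

**Proof of Theorem 2.2:** With $\lambda_n=0$, (8) gives $\delta_{m+1}=q\delta_m+(\kappa C)^{-1}Z+o_P(n^{-1/2})$. Therefore
$$\delta_m=q^m\delta_0+(1-q^m)(aC)^{-1}Z+o_P(n^{-1/2}).$$
Also $\delta_0=\Gamma(0)^{-1}X'\varepsilon/n+o_P(n^{-1/2})$.

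Given $\varepsilon$, the pair $(X'\varepsilon/\sqrt n,\sqrt nZ)$ is Gaussian. By the ergodic theorem and Proposition 2.1, its two variances tend to $\sum\gamma(h)\Gamma(h)$ and $bC$, and its cross covariance tends to $a\Gamma(0)$. The limit variance of $\sqrt n\delta_m$ is thus
$$q^{2m}V_0+2q^m(1-q^m)C^{-1}+(1-q^m)^2\rho C^{-1},$$
which is (7). ■

### 2.2 Study of the estimated weights

Here $M$ may depend on $n$.

**Proposition 2.1:** Under Assumptions 2.1 and 2.2, $\|\varepsilon\|_*\prec1$ and $\|\hat\Sigma(\varepsilon)^{-1}\|\prec1$. The matrices
$$G_n-\kappa C,\qquad A_n-aC,\qquad B_n-bC,\qquad D_n-a\Gamma(0)$$
tend to zero in probability in both $\|\cdot\|$ and $\|\cdot\|_\infty$.

The proof occupies the two appendices. For known $\Sigma_n$ the three constants would all be 1. The difference between $a$ and $\kappa$ arises because the weights move with the residuals.

**Proposition 2.2:** Suppose also that $\log M\le n^{1/10}$. With probability tending to one, simultaneously for all $|\delta|_1\le n^{-1/3}$,
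$$\Big|\tfrac1nX'W(\varepsilon-X\delta)X-G_n\Big|_{\max}\le n^{-1/4},\qquad\Big|\tfrac1nX'\psi(\varepsilon-X\delta)-Z+A_n\delta\Big|_\infty\le n^{-5/9}.$$

**Proof:** Any two columns of $X$ form a Gaussian vector whose covariance has bounded norm. Let $H$ be a matrix independent of $X$. The Hanson–Wright inequality, see [19], and a union bound give
$$|X'HX-\mathbb E[X'HX\mid H]|_{\max}\le K\log(Mn)\|H\|_F\tag{9}$$
with probability tending to one.

The choice $H=I$ shows that all columns $X_{\cdot j}$ have norm at most $K\sqrt n$. Next take $H=W(\varepsilon)$ and $H=\nabla\psi(\varepsilon)$, and use (5) and Proposition 2.1:
$$|X'W(\varepsilon)X/n-G_n|_{\max}+|X'\nabla\psi(\varepsilon)X/n-A_n|_{\max}\prec n^{-2/5}.$$

By Bernstein's inequality for polynomials, $\|u\|_*$ is at most twice the maximum of $|P_u|$ over $8n$ equally spaced points. Gaussian tails then give $\max_j\|X_{\cdot j}\|_*\prec n^{1/20}$. So $\|X\delta\|_*\prec n^{-17/60}$, uniformly in $\delta$.

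Along the segment from $\varepsilon$ to $\varepsilon-X\delta$, the matrix $\hat\Sigma$ changes by $\prec n^{-17/60}$. Its inverse therefore remains $\prec1$. Taylor's formula and (4) yield
$$\|W(\varepsilon-X\delta)-W(\varepsilon)\|\prec n^{-17/60},$$
$$n^{-1/2}|\psi(\varepsilon-X\delta)-\psi(\varepsilon)+\nabla\psi(\varepsilon)X\delta|\prec n^{-17/30}.$$
Since $17/60>1/4$ and $17/30>5/9$, both claims follow. ■

### 2.3 An illustrative example

Let $\varepsilon_t=\phi\varepsilon_{t-1}+\eta_t$ with $|\phi|<1$, and let the entries of $X$ be independent $N(0,1)$. Then $C=(1+\phi^2)I$ and $V_0=(1-\phi^2)^{-1}I$. By (7), the variance after $m$ steps, relative to GLS, is
$$1+q^{2m}\frac{2\phi^2}{1-\phi^2}+(1-q^m)^2(\rho-1).$$
For every fixed $m$ this is unbounded as $|\phi|\to1$. For every fixed $\phi$ it tends to $\rho$ as $m\to\infty$. Thus the usual two-step estimator can be arbitrarily inefficient, and iteration is needed to make the loss bounded.

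## 3 Results concerning variable selection by the feasible estimate

Let $I^*=\{j:\beta_j^*\ne0\}$ have $k^*\ge1$ elements, and put $t_n=\sqrt{\log M/n}$. The block indices 1 and 2 refer to $I^*$ and its complement.

**Assumption 3.1** $M\to\infty$, $k^*\le M/2$ and $k^*\log M\le n^{1/10}$.

**Assumption 3.2** $|\hat\beta^{(0)}-\beta^*|_1=o_P(n^{-1/3})$, $|\hat\beta^{(0)}-\beta^*|=o_P(n^{-5/12})$ and $m_n/\log n\to\infty$.

**Assumption 3.3** $\|C_{11}^{-1}\|_\infty\le K$ and $\|C_{21}C_{11}^{-1}\|_\infty\le1-c_0$ for a constant $c_0>0$.

The last is the irrepresentable condition, see [20] and [24], applied to $C$.

The ordinary Lasso, with penalty a large multiple of $t_n$, is an admissible start. Indeed $|X'\varepsilon/n|_\infty\le Kt_n$ with probability tending to one, and (9) with $H=I$ gives the restricted eigenvalue condition. The standard bounds, see [5], then give $\ell_1$ error $O_P(k^*t_n)=O_P(n^{-2/5})$ and $\ell_2$ error $O_P(\sqrt{k^*}t_n)=O_P(n^{-9/20})$.

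### 3.1 Study of sign consistency

**Theorem 3.1:** Under Assumptions 2.1, 2.2 and 3.1 to 3.3, there are constants $K_1,K_2$ such that, if $\lambda_n=K_1t_n$ and $\min_{I^*}|\beta_j^*|\ge K_2t_n$, then
$$\mathbb P\big(\operatorname{sgn}\hat\beta^{(m_n)}=\operatorname{sgn}\beta^*\big)\to1.\tag{10}$$

**Proof:** We use a primal–dual witness, as in Wainwright, see [20]. With $s=\operatorname{sgn}\beta_1^*$, define
$$\bar\delta_1=(A_n)_{11}^{-1}(Z_1-\lambda_ns),\qquad\bar\delta_2=0,\qquad\lambda_n\bar z=Z-A_n\bar\delta.\tag{11}$$
By Proposition 2.1, with probability tending to one,
$$|Z|_\infty\le Kt_n,\qquad\|(A_n)_{11}^{-1}\|_\infty\le K,\qquad\|(A_n)_{21}(A_n)_{11}^{-1}\|_\infty\le1-c_0/2.$$
Then $\lambda_n|\bar z_2|_\infty\le2|Z|_\infty+(1-c_0/2)\lambda_n$. Taking first $K_1$ and then $K_2$ large, we obtain
$$|\bar z_2|_\infty\le1-c,\qquad|\bar\delta|_\infty\le K\lambda_n,\qquad\min_{I^*}s_j(\beta_j^*+\bar\delta_j)\ge c\lambda_n.\tag{12}$$
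Proposition 3.1 completes the proof. ■

**Proposition 3.1:** Let Assumptions 2.1, 2.2, 3.1 and 3.2 hold, and let $\lambda_n\asymp t_n$. If the witness (11) satisfies (12) with probability tending to one, then (10) holds.

**Proof:** All statements are made on one event whose probability tends to one. Put $e_m=\delta_m-\bar\delta$ and $x_n=\sqrt{k^*}\,n^{-5/9}=o(n^{-1/2})$. We have $|\bar\delta|_1+|e_0|_1=o(n^{-1/3})$ and $|e_0|=o(n^{-5/12})$. Fix $q_1\in(q,1)$. We show by induction that
$$|e_m|_1\le\tfrac12n^{-1/3},\qquad|e_{m+1}|_C\le q_1|e_m|_C+Kx_n.\tag{13}$$

Suppose the first bound holds at $m$ and the second at all earlier steps. Then $|e_m|=o(n^{-5/12})$, uniformly in $m$. By (8) and Proposition 2.2,
$$\lambda_n(z_{m+1}-\bar z)=-\hat G_me_{m+1}+(G_n-A_n)e_m+\mathrm{rem},\qquad|\mathrm{rem}|_\infty\le2n^{-5/9}.\tag{14}$$
By (12), $\bar z$ is a subgradient at $\beta^*+\bar\delta$ with slack $c$ outside $I^*$. Taking the inner product with $e=e_{m+1}$ gives
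$$e'\hat G_me+c\lambda_n\sum_{j\notin I^*}|e(j)|\le e'(G_n-A_n)e_m+2n^{-5/9}|e|_1,$$
where $e(j)$ is the $j$th coordinate.

Since $\hat G_m\succeq0$, this inequality survives multiplication of $e$ by a factor in $(0,1)$. If $|e|_1>\frac12n^{-1/3}$, shrink $e$ until equality holds. Now $|e'(\hat G_m-G_n)e|\le n^{-5/9}|e|_1$, and so
$$e'G_ne+\tfrac c2\lambda_n\sum_{j\notin I^*}|e(j)|\le e'(G_n-A_n)e_m+3x_n|e|.$$
Proposition 2.1 gives $|e|_C\le q_1|e_m|_C+Kx_n$, and then
$$|e|_1\le\sqrt{k^*}|e|+K(|e_m|+x_n)^2/\lambda_n=o(n^{-1/3}).$$
Hence no shrinking took place, and (13) is proved.

As $m_n/\log n\to\infty$, both $|e_{m_n-1}|$ and $|e_{m_n}|$ are $O(x_n)=o(\lambda_n)$. By (14) and Proposition 2.2, $|z_{m_n}-\bar z|_\infty\to0$. Outside $I^*$ the subgradient therefore has modulus less than one, and the estimate vanishes. On $I^*$ the signs are correct by (12). ■

### 3.2 Study of the exact threshold

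Suppose that $C=v^{-1}I$. This holds, for example, when the regressors are independent copies of one stationary Gaussian series. Put
$$\beta_n^\circ=\sqrt{\frac{\rho v}{n}}\Big(\sqrt{2\log M}+\sqrt{2\log k^*}\Big).$$

**Theorem 3.2:** Let Assumptions 2.1, 2.2 and 3.1 hold with $C=v^{-1}I$, and fix $c_1\in(0,1)$.

(a) Suppose that Assumption 3.2 holds and $\min_{I^*}|\beta_j^*|\ge(1+c_1)\beta_n^\circ$. Then (10) holds for $\lambda_n=(1+c_1/2)\sqrt{2b\log M/(vn)}$.

(b) Suppose that $\max_{I^*}|\beta_j^*|\le(1-c_1)\beta_n^\circ$. With probability tending to one, there is no penalty $\lambda\ge0$ for which (3) has a fixed point $\beta$ with $|\beta-\beta^*|_1\le n^{-1/3}$ and $\operatorname{sgn}\beta=\operatorname{sgn}\beta^*$.

**Proof:** We have $\|B_n-(b/v)I\|\to0$ in probability. Given $\varepsilon$, the vector $\sqrt nZ$ is thus distributed as a vector of independent normals with variance $b/v+o_P(1)$, plus a Gaussian vector with variances $o_P(1)$. Hence
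$$\max_{j\notin I^*}|Z_j|=\sqrt{\frac{2b\log M}{vn}}+o_P(t_n),\qquad\max_{j\in I^*}(-s_jZ_j)=\sqrt{\frac{2b\log k^*}{vn}}+o_P(t_n).\tag{15}$$
Also $\|A_n-(a/v)I\|_\infty\to0$ in probability.

For (a), the witness satisfies $\bar\delta_j=(v/a)(Z_j-\lambda_ns_j)+o_P(t_n)$ on $I^*$ and $\lambda_n\bar z_j=Z_j+o_P(t_n)$ outside $I^*$, uniformly in $j$. Since $(v/a)\sqrt{b/v}=\sqrt{\rho v}$, (15) implies (12). Proposition 3.1 applies.

For (b), let $\beta=\beta^*+\delta$ be such a fixed point. By (8), $\lambda z=Z-A_n\delta+O(n^{-5/9})$ coordinatewise, for a subgradient $z$ at $\beta$. The equations on $I^*$ give $|\delta|_\infty\le K(\lambda+t_n)$. Therefore, uniformly in $j$ and $\lambda$,
$$\lambda\le(a/v)|\beta_j^*|+s_jZ_j+o_P(1)(\lambda+t_n)\qquad(j\in I^*),$$
$$|Z_j|\le\lambda+o_P(1)(\lambda+t_n)\qquad(j\notin I^*).$$
The first line forces $\lambda=O_P(t_n)$. The two lines and (15) then give $\max_{I^*}|\beta_j^*|\ge\beta_n^\circ-o_P(t_n)$, a contradiction. ■

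**Remark:** With $\Sigma_n^{-1}$ in place of $W$, the matrices $G_n,A_n,B_n$ all approach $C$. The same proof then gives Theorem 3.2 with $a=b=\rho=1$. So (3) needs $\rho$ times as many observations as (2) to select the same variables.

## 4 Conclusion

Under Assumptions 2.1 and 2.2, the inverse sample autocovariance matrix is an inconsistent weight: its average diagonal entry is too large by the factor $\kappa$. Once the procedure is iterated, it nevertheless achieves the performance of GLS up to the single factor $\rho$, whatever the error spectrum. This factor appears both in the limit law and in the selection threshold.

We have characterized $\rho$ and proved that it is finite and exceeds $9/8$, but we have no closed form or explicit upper bound for it. The proofs use Gaussian regressors and do not cover deterministic ones such as trends. The exponent $1/10$ in Assumption 3.1 was chosen for convenience.

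## Appendix A

### Inverse moment bounds for Gaussian errors

In both appendices $\tau=n^{-1/20}$ and $R=R_\tau(\varepsilon)$.

**Theorem A.1:** Let Assumption 2.1 hold with Gaussian innovations. For each integer $p\ge1$,
$$\mathbb E\operatorname{tr}R^p\le K_pn,\qquad\mathbb E\,\varepsilon'R^3\varepsilon\le Kn.$$

We measure near singularity at each frequency by a reciprocal Christoffel function. For $P=P_{Ju}\not\equiv0$ let
$$\omega(\theta)=\sup\Big\{|Q(\theta)|^2:\ \deg Q<2n,\ n\int|PQ|^2=1\Big\},$$
where $Q$ ranges over complex polynomials in $e^{i\theta}$. This function is even.

Let $\theta_j=2\pi j/n$ and $\mathcal A_j=\{\theta:\theta_j\le|\theta|<\theta_{j+1}\}$ for $0\le j\le n/2$. Put $\omega_j=\max(1,\sup_{\mathcal A_j}\omega)$. Define step functions by
$$\Omega=\omega_l,\qquad\chi_j=(1+|j-l|)^{-2}\qquad\text{on }\mathcal A_l .$$

**Lemma A.1:** If $\deg Q<n$, then $\int|Q|^2/\Omega\le\int|PQ|^2$. Consequently, for every $y\in\mathbb R^n$,
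$$\operatorname{tr}W(u)^p\le n\int\Omega^p,\qquad y'W(u)y\le n\int\Omega|P_y|^2.$$

**Proof:** Let $F(\theta)=n^{-1}\sum_{t<n}e^{it\theta}$. The definition of $\omega(\theta)$, applied to $Q(\cdot)F(\cdot-\theta)$, gives
$$|Q(\theta)|^2/\omega(\theta)\le n\int|PQ|^2|F(\cdot-\theta)|^2 .$$
Integrating in $\theta$ and using $\int|F|^2=1/n$ proves the first claim.

We have $x'\hat\Sigma(u)x=n\int|PP_x|^2$. If $x$ is a unit eigenvector with eigenvalue $\lambda$, then $n|P_x|^2$ is a probability density, and Jensen's inequality gives $\lambda^{-p}\le n\int\Omega^p|P_x|^2$. Over an orthonormal basis $\sum_x|P_x|^2=1$, which proves the trace bound. The last bound follows from $y'W(u)y=\sup_x\{2x'y-x'\hat\Sigma(u)x\}$. ■

The next lemma says that a bounded number of Gaussian coordinates keeps $\omega_j$ under control, whatever the rest of the data are.

**Lemma A.2:** Fix $p\ge1$ and $c_2>0$. For each $j$ there is a subspace $\mathcal E_j\subset\mathbf 1^\perp$ of dimension at most $K$ with the following properties.

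(a) $|P_\xi|\le K|\xi|\chi_j$ for all $\xi\in\mathcal E_j$.

(b) Let $\xi$ be centred Gaussian on $\mathcal E_j$ with covariance $c_2I$. For every fixed $u_0\in\mathbb R^n$, the quantity $\omega_j$ computed from $u_0+\xi$ satisfies $\mathbb E\,\omega_j^p\le K$.

The constant $K$ depends only on $p$ and $c_2$.

**Proof:** *Step 1: a deterministic bound.* Let $L=\log^+(1/|P|)$, and fix $\ell\ge1$. If $\deg Q<2n$ and $n\int|PQ|^2=1$, then $|PQ|^2\le3$. So $\log|Q|\le1+L$ on the circle. The Poisson inequality, applied to $Q$ and to its reversed polynomial, gives for $|z|\ne1$
$$\log|Q(z)|\le1+2n\log^+|z|+\int\frac{|1-|z|^2|}{|z-e^{i\varphi}|^2}L(\varphi)\frac{d\varphi}{2\pi}.$$

Average this over the disc of radius $\ell/n$ centred at $e^{i\theta}$, where $0\le\theta\in\mathcal A_j$. The left side averages to at least $\log|Q(\theta)|$. The kernel is at most $3/|z-e^{i\varphi}|$, whose average is $O(n/\ell)$. It is also $O(\ell n^{-1}|e^{i\theta}-e^{i\varphi}|^{-2})$ when $|e^{i\theta}-e^{i\varphi}|\ge2\ell/n$. Since $L$ is even,
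$$\log\omega_j\le K_\ell+K_0\int_0^\pi Lw\,d\varphi,\qquad w(\varphi)=\frac{n\ell}{\ell^2+n^2(\varphi-\theta_j)^2},\tag{16}$$
where $K_0$ is an absolute constant.

*Step 2: the subspace.* Let $h_k(t)=n^{-1/2}(1-\cos(2\pi t/n))e^{-it\theta_k}$ and $H_k=P_{h_k}$. Then $|H_k|\le1$, and two summations by parts give
$$|H_k(\varphi)|\le K(1+n|e^{i\varphi}-e^{i\theta_k}|)^{-2}.\tag{17}$$
Taking the real part of $e^{-in(\varphi-\theta_k)/2}H_k(\varphi)$ shows that $|H_k(\varphi)|\ge1/4$ for $|\varphi-\theta_k|\le\pi/n$.

For a large absolute constant $d$, and $\ell$ large, consider the nonempty interval
$$N=\{\varphi\in[2\pi d/n,\ \pi-2\pi d/n]:|\varphi-\theta_j|\le\ell^2/n\}.$$
Let $\mathcal E_j$ be spanned by the real and imaginary parts of those $h_k$ for which $\theta_k$ is within $\pi/n$ of $N$.

Each $h_k$ combines three consecutive Fourier vectors with coefficients $-\frac12,1,-\frac12$, and their indices lie strictly between $0$ and $n/2$. So the $h_k$ are orthogonal to $\mathbf 1$ and to all the conjugates $\bar h_l$. Their Gram matrix is nonsingular and depends only on their number, which is bounded in terms of $\ell$. With (17), this proves (a).

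*Step 3: the integral over $N$.* Take points $\varphi_1,\dots,\varphi_r\in N$ at least $2\pi d/n$ apart, with nearest Fourier frequencies $\theta_{k_i}$. For $x\in\mathbb C^r$, the vector $y=\sum_i(x_ih_{k_i}+\bar x_i\bar h_{k_i})$ lies in $\mathcal E_j$. By (17),
$$P_y(\varphi_i)=x_iH_{k_i}(\varphi_i)+O(d^{-2}|x|_\infty),$$
with an absolute implied constant. Fix $d$ so that the error is at most $|x|_\infty/8$.

The evaluation map $\mathcal E_j\to\mathbb C^r$ then has a bounded right inverse. Hence $(P(\varphi_i))_{i\le r}$ and all its subvectors have densities bounded independently of $u_0$. As $1/|z|$ is integrable over the unit disc,
$$\mathbb E\exp\sum_iL(\varphi_i)\le\mathbb E\prod_i\Big(1+\frac{1_{|P(\varphi_i)|\le1}}{|P(\varphi_i)|}\Big)\le K_\ell .$$
Since $w\le n/\ell$, the integral $\int_NLw\,d\varphi$ is at most $2\pi d/\ell$ times the average of such sums over the translates of a lattice of spacing $2\pi d/n$. If $\ell\ge4\pi dpK_0$, Jensen's inequality gives
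$$\mathbb E\exp\Big(2pK_0\int_NLw\,d\varphi\Big)\le K_\ell.\tag{18}$$

*Step 4: the rest of the integral.* On $N^c=[0,\pi]\setminus N$ we have $\int_{N^c}w\,d\varphi\le(2+4\pi d)/\ell$. Increase $\ell$ until this is at most $1/(4pK_0)$. Let $H$ be one of the $H_k$ used in Step 2, and write
$$L\le\log^+(|H|/|P|)+\log(1/|H|).$$

At each $\varphi$, the real or the imaginary part of $P(\varphi)$ is normal with variance at least $c|H(\varphi)|^2$. So $\mathbb E\exp\{\frac12\log^+(|H|/|P|)\}\le K$.

At $z_0=(1-1/n)e^{i\theta_k}$ we have $H(z_0)\ge1/e$. The Poisson integral of $\log(1/|H|)\ge0$ at $z_0$ is therefore at most 1. The Poisson kernel at $z_0$ dominates $w/K_\ell$, so $\int_0^\pi\log(1/|H|)w\,d\varphi\le K_\ell$.

Jensen's inequality now gives (18) with $N^c$ in place of $N$. Together with (16) and the Cauchy–Schwarz inequality, this proves (b). ■

**Proof of Theorem A.1:** Take $c_2=\min f$. Since $\Sigma_n\succeq c_2I$, for each $j$ we can write $\varepsilon=u_0+\xi$, with $\xi$ as in Lemma A.2 and $u_0$ independent of $\xi$. Lemmas A.1 and A.2 give the trace bound, because the eigenvalues of $R$ are at most those of $W(\varepsilon)$.

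For the second bound use the subspaces of Lemma A.2 with $p=6$. The local resampling below is in the spirit of the fractional moment method, see [1].

*Step 1: the normal equations.* Put $P=P_{J\varepsilon}$, $V=P_{RJ\varepsilon}$ and $r=\bar PV-1$. The definition of $R$ says that
$$\int(Pr+\tau V)\bar Q=0\qquad\text{whenever }\deg Q<n.\tag{19}$$
The choice $Q=V$ gives $\int|PV|^2+\tau\int|V|^2=\int P\bar V\le(\int|PV|^2)^{1/2}$. It follows that
$$\int|PV|^2+\tau\int|V|^2=\frac1n(J\varepsilon)'RJ\varepsilon\le1,\qquad\int|r|^2\le1.\tag{20}$$

*Step 2: peaks.* Call $j$ a peak if $\Omega\chi_j\le\omega_j$ everywhere. Given $l$, let $j$ maximize $\omega_j(1+|j-l|)^{-2}$. The maximum is at least $\omega_l$. Moreover $j$ is a peak, since $1+|i-l|\le(1+|i-j|)(1+|j-l|)$ for all $i$. Thus
$$\Omega\le\sum_{j\text{ peak}}\omega_j\chi_j.\tag{21}$$

*Step 3: resampling.* Fix $j$, replace $\xi$ by an independent copy $\tilde\xi$, and mark the resulting objects with a tilde. Put $\Delta=P-\tilde P=P_{\xi-\tilde\xi}$ and $Q=V-\tilde V$. Subtracting the two versions of (19) gives
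$$\int|PQ|^2+\tau\int|Q|^2=-\int(P\bar\Delta\tilde V+\Delta\tilde r)\bar Q .$$
By the Cauchy–Schwarz inequality and Lemma A.1,
$$\int|PQ|^2\le2\int|\Delta\tilde V|^2+2\int\Omega|\Delta\tilde r|^2 .$$

Suppose $j$ is a peak for the original sample. Then $\Omega|\Delta|^2\le K|\xi-\tilde\xi|^2\omega_j\chi_j$ by Lemma A.2(a), and $\int\chi_j|Q|^2\le\omega_j\int|PQ|^2$ by Lemma A.1. Therefore
$$1_{j\text{ peak}}\ \omega_j\int\chi_j|V|^2\le K\omega_j^3(1+|\xi-\tilde\xi|^2)\int\chi_j(|\tilde V|^2+|\tilde r|^2).$$

Multiply by the indicator of $\{|\tilde\xi|\le K'\}$, with $K'$ chosen so that this event has probability at least $1/2$. The left side is independent of the event. The last integral depends only on $(u_0,\tilde\xi)$, and Lemma A.2(b) gives $\mathbb E[\omega_j^3(1+|\xi|^2)\mid u_0,\tilde\xi]\le K$. Hence
$$\mathbb E\Big[1_{j\text{ peak}}\ \omega_j\int\chi_j|V|^2\Big]\le K\,\mathbb E\int\chi_j(|V|^2+|r|^2).$$

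*Step 4: closing the estimate.* Let $x=\mathbb E\int|V|^2$, which is finite by (20). Sum over $j$, using (20), (21) and $\sum_j\chi_j\le K$:
$$\mathbb E\int\Omega|V|^2\le K(x+1).$$
On the other hand $\int|V|^2/\Omega\le1$, by Lemma A.1 and (20). The Cauchy–Schwarz inequality gives $x^2\le K(x+1)$. So $x\le K$ and $\mathbb E\int\Omega|V|^2\le K$.

Lemma A.1 with $y=RJ\varepsilon$, together with $R\preceq W(\varepsilon)$, now gives $\mathbb E(J\varepsilon)'R^3J\varepsilon\le Kn$. The remaining part of $\varepsilon$ satisfies $\mathbb E\,\bar\varepsilon^2\mathbf 1'R^3\mathbf 1\le K\tau^{-3}$, and the theorem follows. ■

## Appendix B

### Results leading to Proposition 2.1

Write $\varepsilon=\sum_s\eta_sy_s$, where $y_s=(\alpha_{t-s})_{0\le t<n}$. We have $\|y_s\|_*\le n^{-1/2}|y_s|_1$, $|y_s|_1\le K$ and $\sum_s|y_s|_1\le Kn$. Hence
$$\sum_s\|y_s\|_*^2\le K,\qquad\sum_s\|y_s\|_*^3\le Kn^{-1/2}.\tag{22}$$
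For even $p$, the Marcinkiewicz–Zygmund inequality gives $\mathbb E|P_\varepsilon(\theta)|^p\le K_p$. Since $P_\varepsilon^{p/2}$ has degree less than $pn$, we have $\|\varepsilon\|_*^p\le pn\int|P_\varepsilon|^p$. Thus
$$\mathbb E\|\varepsilon\|_*^p\le K_pn\qquad\text{for every even }p.\tag{23}$$
So every fixed moment of $\|\varepsilon\|_*$ is $n^{o(1)}$. The same holds, uniformly, if some innovations are replaced by standard normals or by zero.

For a fixed matrix $H$,
$$\mathbb EX'HX=\sum_h\operatorname{tr}(S_hH)\Gamma(h).\tag{24}$$
We therefore study the vector
$$F_h(u)=\frac1n\Big(\operatorname{tr}S_hR_\tau(u),\ \operatorname{tr}S_h\nabla\psi_\tau(u),\ \psi_\tau(u)'S_h\psi_\tau(u),\ u'S_h\psi_\tau(u)\Big).$$
The aim is to prove that, for each $h$,
$$F_h(\varepsilon)\xrightarrow{P}\big(\kappa\gamma_-(h),\ a\gamma_-(h),\ b\gamma_-(h),\ a1_{h=0}\big),\qquad\text{and}\qquad\sup_h\mathbb E|F_h(\varepsilon)|\le K.\tag{25}$$

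The first step is a volume computation of the kind used in [6] and [3].

**Proposition B.1:** For Gaussian innovations and fixed $h,k,l$, with $\hat\Sigma=\hat\Sigma(\varepsilon)$, we have in $L^2$
$$\frac1n\operatorname{tr}S_h\hat\Sigma^k\to\mu_k\int e^{ih\theta}f^k,\qquad\frac1n\varepsilon'\hat\Sigma^kS_h\hat\Sigma^l\varepsilon\to\nu_{k+l}\int e^{ih\theta}f^{k+l+1}.$$

**Proof:** Put $p=k+l$. The second expression equals
$$n^{-p-1}\sum\varepsilon_{u_0}\varepsilon_{v_0}\prod_{i=1}^p(J\varepsilon)_{u_i}(J\varepsilon)_{v_i}.$$
The indices lie in $[0,n)$ and satisfy two restrictions. The first is the equation $\sum_{i=0}^p(u_i-v_i)=h$. The second is that the successive matrix indices $u_0+\sum_{1\le i\le j}(u_i-v_i)$, shifted by $-h$ after the factor $S_h$, stay in $[0,n)$.

Apply Wick's formula. Each pair has covariance $\gamma(\text{difference of indices})+O(1/n)$, and we expand in these two terms. Without the equation, each pair contributes $O(n)$ to the sum of absolute values. The equation saves a factor $n$ in two cases:

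- If a pair carries the $O(1/n)$ term, the equation determines one of its two indices.
- If two $u$'s are paired, the equation determines their location once their difference and the other indices are fixed.

The remaining pairings match $v_i$ with $u_{\sigma(i)}$ for a permutation $\sigma$. Fix the differences $d_i=u_{\sigma(i)}-v_i$. The equation becomes $\sum d_i=h$, and the proportion of $(u_0,\dots,u_p)$ that satisfy the range restrictions tends to $\operatorname{vol}(\sigma)$. Since $\gamma$ is summable, the mean tends to
$$\nu_p\sum_{d_0+\dots+d_p=h}\ \prod_i\gamma(d_i)=\nu_p\int e^{ih\theta}f^{p+1}.$$

In the variance only pairings that join the two copies occur. The location of a joining pair appears exactly once in the equation of the first copy, which again saves a factor $n$.

For the trace the argument is the same, except that $u_0=v_0$ is a free index carrying no random variable. This leaves the permutations with $\sigma(0)=0$, and $k$ factors $\gamma$. ■

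Take $f=1$ and $h=0$. Then $(\mu_k)$ and $(\nu_k)$ are limits of moment sequences of measures on $[0,\infty)$, and both are at most $(k+1)!$. They therefore determine probability measures $\mu$ and $\nu$, each with an exponential moment.

**Proposition B.2:** The measures $\mu$ and $\nu$ integrate $x^{-3}$, and $a\le1$. For Gaussian innovations, (25) holds.

**Proof:** Let $(\lambda_i,x_i)$ be the eigenvalues and unit eigenvectors of $\hat\Sigma$. By Proposition B.1, the measures
$$\mathbb E\,\frac1n\sum_i\delta_{\lambda_i},\qquad\mathbb E\,\frac1n\sum_i(x_i'\varepsilon)^2\delta_{\lambda_i}$$
converge, weakly and in moments, to the images of $\frac{d\theta}{2\pi}\otimes\mu$ and $f\frac{d\theta}{2\pi}\otimes\nu$ under $(\theta,x)\mapsto f(\theta)x$.

By Theorem A.1, their integrals of $(x+\tau)^{-3}$ are bounded. So the limits have no atom at zero and integrate $x^{-3}$. Moreover $((x+\tau)^{-1}-g(x))^2$ is uniformly integrable for each polynomial $g$.

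Polynomials are dense in $L^2$ of a measure with an exponential moment. Given $c\in(0,1)$, choose $g$ within $c$ of $1/x$ in $L^2$ of the sum of the two limits. Then
$$\limsup\frac1n\mathbb E\|R-g(\hat\Sigma)\|_F^2\le c^2,\qquad\limsup\frac1n\mathbb E|R\varepsilon-g(\hat\Sigma)\varepsilon|^2\le c^2 .$$

Replacing $R$ by $g(\hat\Sigma)$ thus changes the first, third and fourth coordinates of $F_h$ by $O(c)$ in $L^1$. After the replacement, Proposition B.1 gives the limits
$$\iint e^{ih\theta}g(fx)\,d\mu,\qquad\iint e^{ih\theta}f\,g(fx)^2d\nu,\qquad\iint e^{ih\theta}f\,g(fx)\,d\nu .$$
As $c\to0$ these tend to $\kappa\gamma_-(h)$, $b\gamma_-(h)$ and $a1_{h=0}$. The uniform $L^1$ bounds for these coordinates follow from Theorem A.1 and $\|S_h\|\le1$.

In particular $\varepsilon'R\varepsilon/n\to a$. Centring $\varepsilon$ changes this quantity by $O_P(\tau^{-1}n^{-1/2})$, so (20) gives $a\le1$.

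For the second coordinate we use the second order Stein identity, see [4]. Let $\Phi$ be a smooth vector field such that $\Phi$ and $\nabla\Phi$ have polynomial growth. Then
$$\mathbb E(\varepsilon'\Sigma_n^{-1}\Phi-\operatorname{tr}\nabla\Phi)^2=\mathbb E\,\Phi'\Sigma_n^{-1}\Phi+\mathbb E\operatorname{tr}[(\nabla\Phi)^2].$$
For $\Phi=S_h\psi_\tau$, the right side is at most $\tau^{-4}n^{1+o(1)}=o(n^2)$, by (4), (5) and (23). Uniformly in $h$, the second coordinate is therefore $\varepsilon'\Sigma_n^{-1}S_hR\varepsilon/n+o(1)$ in $L^2$. This proves its $L^1$ bound.

For continuous $g_1,g_2$ we have $\|T(g_1)T(g_2)-T(g_1g_2)\|_F^2=o(n)$. This is immediate for trigonometric polynomials and follows in general by uniform approximation. Hence $\|\Sigma_n^{-1}S_h-T(e^{ih\theta}/f)\|_F^2=o(n)$, and the second coordinate equals $\varepsilon'T(e^{ih\theta}/f)R\varepsilon/n+o_P(1)$.

The limit of the fourth coordinate and uniform approximation give $\varepsilon'T(g_1)R\varepsilon/n\to a\int g_1$ for every continuous $g_1$. The limit of the second coordinate is thus $a\gamma_-(h)$. ■

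The last step is Lindeberg's replacement method, see [8], applied to resolvents as in [11].

**Proposition B.3:** Under Assumption 2.1, (25) holds, and $\mathbb E\operatorname{tr}R^p\le K_pn$ for every integer $p\ge1$.

**Proof:** Start from Gaussian innovations $\zeta_s$ and replace them by the $\eta_s$ one at a time. For fixed $n$ the intermediate vectors converge to $\varepsilon$ in all moments, so it suffices to bound the successive changes. Step $s$ compares $u+\zeta_sy_s$ with $u+\eta_sy_s$, where $u$ is independent of both variables. In a Taylor expansion at $u$, the terms of order at most two have equal expectations.

Let $F$ be a coordinate of $F_h$, and let $g$ have bounded derivatives of orders one to three. By (4), applied column by column for the second coordinate,
$$|\nabla^kF[y,\dots,y]|\le K\Lambda^{k+2}\|y\|_*^k\qquad(k\le3).$$
So the third derivative of $g\circ F$ in direction $y$ is at most $K\Lambda^9\|y\|_*^3$. By (22) and (23), the total change in $\mathbb Eg(F)$ is at most $\tau^{-9}n^{-1/2+o(1)}\to0$, uniformly in $h$. Bounded $g$ transfer the convergence in (25), and $g(x)=\sqrt{1+x^2}$ transfers the $L^1$ bound.

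Now let $F(u)=\operatorname{tr}R_\tau(u)^p/n$. Hölder's inequality for Schatten norms gives
$$|\nabla^3F(u)[y,y,y]|\le K_p\Lambda^3\|y\|_*^3F(u).$$
Consider the event that $\|u\|_*$, $|\zeta_s|$ and $|\eta_s|$ are all at most $n^{1/20}$. On it, $\hat\Sigma(u+xy_s)$ varies by $O(n^{-2/5})=o(\tau)$ over $|x|\le n^{1/20}$. So $F$ varies by a bounded factor, and $\Lambda\le Kn^{1/10}$. Both Taylor remainders are then at most $K_pn^{9/20}\|y_s\|_*^3F(u+\zeta_sy_s)$.

The complementary event has probability smaller than any power of $1/n$. Since $F\le\tau^{-p}$, it contributes at most $K_p\|y_s\|_*^3$ to the expected remainders. Hence
$$1+\mathbb EF(u+\eta_sy_s)\le\big(1+K_pn^{9/20}\|y_s\|_*^3\big)\big(1+\mathbb EF(u+\zeta_sy_s)\big).$$
By (22) the product of these factors is bounded. Theorem A.1 completes the proof. ■

**Proof of Proposition 2.1:** The bound $\|\varepsilon\|_*\prec1$ follows from (23).

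By Proposition B.3 and Markov's inequality, the smallest eigenvalue of $\hat\Sigma(\varepsilon)+\tau I$ exceeds $n^{-2/p}$ with probability tending to one. For $p>40$ this is much larger than $\tau$. As $p$ is arbitrary, $\|\hat\Sigma(\varepsilon)^{-1}\|\prec1$.

We have $W(\varepsilon)-R=\tau W(\varepsilon)R$ and $\nabla\psi_\tau(u)[y]=R_\tau y-R_\tau\nabla\hat\Sigma(u)[y]R_\tau u$. So replacing $\tau$ by $0$ changes $F_h(\varepsilon)$ by $\prec\tau$, uniformly in $h$.

Let $F_h^\infty$ denote the limit in (25). Since $(r_h)$ is summable, the two statements in (25) imply
$$\sum_hr_{|h|}\,|F_h(\varepsilon)-F_h^\infty|\xrightarrow{P}0,$$
and the same then holds with $\tau=0$. By (24) and Assumption 2.2, the four matrices in Proposition 2.1 tend to zero in both norms. ■
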